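# Age of Information in a Line of Arbitrary Preemptive Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson status updates of rate $\lambda$ travel to a monitor through $n$ bufferless servers with preemption in service. For exponential servers, the average age is known to be $1/\lambda$ plus the sum of the mean service times. We allow each server its own service distribution, subject only to a finite mean. When $\lambda$ times the largest mean is bounded, the age exceeds the additive formula by at most $O(\log n)$ times that mean. We also bound how far it can fall below the formula, in terms of the service time tails. Examples show that both bounds have the best possible order. For servers that are new better than used in expectation, the largest effect of reordering them, at bounded load, has order exactly $\log n$.

## I. Introduction

A server that carries status updates can avoid backlog by dropping the update in service whenever a newer one arrives. The age at one such server is well understood, for exponential service [2] and for general service [3], [4]. Recent work optimizes the preemption rule at a single server [5].

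The multihop theory rests largely on exponential service, for which preemption is age-optimal [6]. For Poisson updates of rate $\lambda$ and a line of preemptive exponential servers with means $m_1,\dots,m_n$, Yates [1] proved that the average age $\Delta$ equals
$$\Delta^\circ=\frac1\lambda+\sum_{k=1}^n m_k. \tag{1}$$
He later showed that the age is distributed as the corresponding sum of independent exponentials [7]. The age distribution in other memoryless topologies [8] and the mean peak age in the memoryless line [9] have also been found.

Two neighboring models allow other distributions. Age is additive when nodes forward their contents at the epochs of independent renewal processes [7], [10]. There, unlike at a preemptive server, an arrival does not restart the node's clock. Two-hop systems with a general first server and an exponential second server are analyzed in [11]. We know of no published counterpart of (1) for a long line of general preemptive servers.

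This paper asks how much of (1) survives in that setting. A preemption can now waste a nearly finished transmission, so one might expect a penalty at every hop. We show that the total penalty is at most logarithmic. Let the service times $S_k$ have arbitrary, possibly different, distributions with finite means, and let $m=\max_km_k$. Theorem 2 states that for every $y\ge0$,
$$-yL-\sum_{k=1}^n\mathbb E(S_k-y)^+\ \le\ \Delta-\Delta^\circ\ \le\ mL,\qquad L=C\log(n+1),$$
where $C$ depends only on an upper bound for the load $\lambda m$. The theorem also compares the age distribution with the independent sum of [7]. In addition, we determine how much the ordering of new-better-than-used-in-expectation servers can matter. The effect of ordering was the question that motivated [1].

Section II gives the model. Section III expresses age as a passage time and decomposes the departure process of a node. Section IV bounds the age added by one node and recovers (1). Section V proves the main theorem, Section VI shows that it is sharp, and Section VII concludes.

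## II. System Model

The network starts empty. Updates are generated at the points $U_1<U_2<\cdots$ of a rate $\lambda$ Poisson process on $(0,\infty)$ and visit nodes $1,\dots,n$ in order. Update $j$ needs service time $S_{j,k}\ge0$ at node $k$. These times are independent of each other and of the arrivals, and $S_{j,k}$ is distributed as $S_k$, with mean $m_k<\infty$. An arriving update enters service at once, and any update it finds there is lost.

Define the nominal departure times
$$x_j(k)=U_j+S_{j,1}+\dots+S_{j,k}.$$
Let $\mathcal A_k$ be the set of updates that complete service at node $k$, with $\mathcal A_0=\{1,2,\dots\}$. If $j'$ is the successor of $j$ in $\mathcal A_{k-1}$, then
$$j\in\mathcal A_k\iff x_j(k)<x_{j'}(k-1).$$
Ties have probability zero. Three consequences will be used throughout.

- Updates in $\mathcal A_k$ leave node $k$ in order of generation.
- An update is never affected by earlier updates.
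- Each $\mathcal A_k$ is infinite, since $x_j(n)<U_{j+1}$ for infinitely many $j$.

Let $\mathcal F_k$ be generated by the arrivals and all service times at nodes $1,\dots,k$. We write $X$ for an independent exponential variable of rate $\lambda$.

The age $\Delta_k(t)$ is $t$ minus the largest generation time among updates that have left node $k$ by time $t$. It equals $t$ if there are none. Set $\Delta_k=\lim_{t\to\infty}\mathbb E\Delta_k(t)$, $\Delta_0=1/\lambda$ and $\Delta=\Delta_n$.

A service time $S$ is *new better than used* (NBU) if $\mathbb P(S>y+z)\le\mathbb P(S>y)\mathbb P(S>z)$ for all $y,z\ge0$. It is *new better than used in expectation* (NBUE) if $\mathbb E(S-y)^+\le\mathbb ES\,\mathbb P(S>y)$ for all $y\ge0$. The reversed inequalities define NWU and NWUE. Deterministic, uniform and Erlang times are NBU, hence NBUE. Exponential times belong to all four classes.

## III. Passage Times and Departure Gaps

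Let $T_k$ be the first departure time from node $k$, with $T_0=U_1$. For $x<t$, we have $\Delta_k(t)>x$ exactly when no update generated in $[t-x,t]$ has left node $k$ by time $t$. These updates are unaffected by earlier ones, so this event has probability $\mathbb P(T_k>x)$. Hence $T_k$ has the limiting age distribution, and
$$\Delta_k=\mathbb ET_k.$$
This passage time view is known; see, for example, [12], [13].

Fix a node $k$. Let $\sigma_1,\sigma_2,\dots$ be the service times of its successive arrivals, and let $Y_i$ be the gap after the $i$th arrival. The $\sigma_i$ are independent copies of $S_k$ and are independent of $\mathcal F_{k-1}$. The number of preemptions before the first departure is
$$N_k=\min\{i:\sigma_i<Y_i\}-1,$$
and
$$W_k:=T_k-T_{k-1}=\sum_{i=1}^{N_k+1}\min(\sigma_i,Y_i). \tag{2}$$

The gaps $Y_i$ are in general dependent and not exponential. The following lemma takes the place of Burke's theorem [14].

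**Lemma 1.** *The successive gaps between departures from any node can be written as $R_i+E_i$, where $R_i\ge0$, the $E_i$ are i.i.d. exponential of rate $\lambda$, and the sequence $(E_i)$ is independent of the sequence $(R_i)$.*

*Proof.* Fix the node $k$ and put $X_j=U_{j+1}-U_j$. For $0\le i\le k$, let $U_{j+1}+D_j(i)$ be the first time that an update later than $j$ leaves node $i$, with $D_j(0)=0$. The vector $D_j$ depends only on the gaps $X_l$ and service times of updates $l>j$. We have $j\in\mathcal A_k$ exactly when
$$X_j>B_j:=\max_{1\le i\le k}\{S_{j,1}+\dots+S_{j,i}-D_j(i-1)\},$$
and $B_j\ge0$. In that case the departure gap after $j$ is
$$(X_j-B_j)+\big[B_j+D_j(k)-S_{j,1}-\dots-S_{j,k}\big]. \tag{3}$$
The bracket is at least $D_j(k)-D_j(k-1)\ge0$.

If $X_j>B_j$, then $D_{j-1}$ consists of the partial sums of the service times of update $j$, whatever the overshoot $X_j-B_j$ may be. Otherwise $D_{j-1}$ is determined by those service times, $X_j$ and $D_j$.

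Fix $M$, and condition on all service times and on $(X_j)_{j>M}$. Examine $X_M,\dots,X_1$ in that order. Record whether $X_j>B_j$, and record the value of $X_j$ only if $X_j\le B_j$. Each $B_j$ is known before $X_j$ is examined. By memorylessness, the overshoots for $j\in\mathcal A_k$, $j\le M$, are i.i.d. exponential given the entire record.

For every $M$, this information determines $\mathcal A_k$ and all the brackets in (3). The same conditional law therefore holds given only $\mathcal A_k$ and the brackets. Since $M$ is arbitrary, the lemma follows. ∎

The arrivals to node 1 have the same form, with $R_i=0$.

## IV. The Age Added by One Node

For $z\ge0$, define
$$q_k(z)=\mathbb P(S_k<z+X)=\mathbb Ee^{-\lambda(S_k-z)^+},\qquad V_k(z)=\frac{\mathbb E\min(S_k,z+X)}{q_k(z)}.$$
The ratio $V_k$ is the usual mean completion time of a task under independent restarts [15]. The quantity $1/\lambda+V_k(0)=1/(\lambda\mathbb Ee^{-\lambda S_k})$ is the single-server age found in [3].

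**Theorem 1.** *For arbitrary service distributions with finite means,*
$$\inf_zV_k(z)\ \le\ \Delta_k-\Delta_{k-1}\ \le\ \sup_zV_k(z)\ \le\ \frac{e^{\lambda m_k}-1}{\lambda}.$$
*If $S_k$ is NBUE, then $\Delta_k-\Delta_{k-1}\ge m_k$. If $S_k$ is NBU, then also $\Delta_k-\Delta_{k-1}\le V_k(0)$. These two inequalities are reversed for NWUE and NWU service, respectively.*

In particular, an exponential node adds exactly its mean, whatever precedes it. This gives (1).

*Proof.* Apply Lemma 1 to the input of node $k$ and condition on $(R_i)$. The attempts in (2) are then independent. Attempt $i$ succeeds with probability $q_k(R_i)$, which is at least $e^{-\lambda m_k}$ by Jensen's inequality. Thus
$$\mathbb E[W_k\mid(R_i)]=\sum_{i\ge1}V_k(R_i)\,q_k(R_i)\prod_{l<i}\big(1-q_k(R_l)\big).$$
This is a convex combination of values of $V_k$, which proves the first two inequalities.

Put $a(z)=\mathbb E\min(S_k,z)$. Since $\mathbb E\min(S_k,z+X)=a(z)+(1-q_k(z))/\lambda$,
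$$1+\lambda V_k(z)=\frac{1+\lambda a(z)}{q_k(z)}. \tag{4}$$
Jensen's inequality gives $q_k(z)\ge e^{-\lambda(m_k-a(z))}$, so (4) is at most $e^{\lambda m_k}$.

For NBUE service, $\mathbb E\min(S_k,y)\ge m_k\mathbb P(S_k\le y)$. Averaging over $y=z+X$ gives $V_k(z)\ge m_k$. For NBU service,
$$q_k(z)=q_k(0)+\lambda\int_0^z\mathbb E\big[e^{-\lambda(S_k-y)};S_k>y\big]\,dy\ \ge\ q_k(0)\big(1+\lambda a(z)\big),$$
so (4) gives $V_k(z)\le V_k(0)$. The reversed cases are identical. ∎

Summing these bounds leaves an error that is linear in $n$. To improve on this, we must use the fact that updates become sparser along the line.

## V. The $n$ Node Line Network: Few Preemptions

**Theorem 2.** *For every $\rho<\infty$ there is a constant $C(\rho)$ with the following property. Consider Poisson arrivals of rate $\lambda$ to a line of $n$ preemptive servers with arbitrary service distributions satisfying $\lambda m\le\rho$, where $m=\max_km_k$. Put $L=C(\rho)\log(n+1)$. Then*
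$$\sum_{k=1}^n\mathbb EN_k\le L, \tag{5}$$
*and for every $y\ge0$,*
$$-yL-\sum_{k=1}^n\mathbb E(S_k-y)^+\ \le\ \Delta-\Delta^\circ\ \le\ mL. \tag{6}$$
*Moreover, the limiting age $T_n$ can be coupled with a variable $T^\circ$, distributed as the independent sum $X+S_1+\dots+S_n$, so that*
$$\mathbb E(T_n-T^\circ)^+\le mL,\qquad\mathbb E(T^\circ-T_n)^+\le yL+\sum_{k=1}^n\mathbb E(S_k-y)^+. \tag{7}$$

The work lies in (5). We divide the line into $O(\log n)$ stages with geometrically growing time scales. Lemma 2 shows that each complete stage thins dense groups of updates. Lemma 3 shows that sparse updates cannot be lost in long runs. Together they bound the expected contribution of each stage by a constant.

To prove (5), rescale time so that $\lambda=1$, and put $b=\max(1,\rho)$. Then $m_k\le b$. In this section $C$ denotes a positive constant that depends only on $b$ and may change from line to line.

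### A. Stages

Set
$$\beta=\tfrac{199}{200},\qquad\gamma=\tfrac{201}{200},\qquad\varepsilon=\tfrac1{400},\qquad\kappa=2400.$$
Then $\beta\gamma<1$ and $\beta\kappa+6=(1-\varepsilon)\kappa$. Fix $\alpha=\alpha(b)\ge4b$ with $\gamma(\beta\alpha+11)\le\alpha$. Define time scales $\ell_a=2b\gamma^a$ and densities $r_a=\alpha/\ell_a$. They satisfy
$$r_0\ge2,\qquad\beta r_a+11/\ell_a\le r_{a+1}. \tag{8}$$

Let $s_0=0$. If $s_a<n$, stage $a$ consists of the nodes in $(s_a,s_{a+1}]$, where $s_{a+1}$ is the first $t\le n$ with
$$\sum_{k=s_a+1}^t\operatorname{Var}(S_k\wedge\ell_a)\ge\ell_a^2.$$
Such a stage is *complete*. If there is no such $t$, set $s_{a+1}=n$. Since $\operatorname{Var}(S_k\wedge\ell)\le b\ell$, a complete stage has $\ell_a\le nb$. There are therefore at most $C\log(n+1)$ stages.

Within a stage $(s,t]$ of scale $\ell$, write
$$c(k)=\sum_{i=s+1}^k\mathbb E(S_i\wedge\ell),\qquad\xi_j(k)=\sum_{i=s+1}^k(S_{j,i}\wedge\ell)-c(k),\qquad\eta_j=\max_{s\le k\le t}|\xi_j(k)|.$$
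Call a service time *long* if it exceeds $\ell$. Each node contributes variance at most $\ell^2/4$, so the stage has total variance at most $5\ell^2/4$. Consequently,
$$\sum_{k=s+1}^t\mathbb P(S_k>\ell)\le5,\qquad\mathbb P(\eta_j\ge y)\le2e^{2-y/\ell}. \tag{9}$$
The first bound is Chebyshev's inequality, since $\mathbb E(S_k\wedge\ell)\le\ell/2$. For the second, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\xi_j(t)/\ell}\le e^2$, and Doob's inequality applies.

A *numbering* of $\mathcal A_k$ is a strictly increasing, $\mathcal F_k$-measurable map $\nu:\mathcal A_k\to\{1,2,\dots\}$. One example is the rank $\nu_k(j)=|\mathcal A_k\cap[1,j]|$. Define the *defect* $\Phi_k(r,\nu,K)$ as the least $\phi\in[0,\infty]$ such that
$$|\mathcal A_k\cap[i,j]|\le r\big(x_j(k)-x_i(k)\big)+K\log\nu(j)+\phi\quad\text{for all }i\le j\text{ in }\mathcal A_k. \tag{10}$$
A small defect means that departures have density at most $r$, apart from clusters of logarithmic size.

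### B. Thinning

**Lemma 2.** *If stage $a$, with nodes $(s,t]$, is complete and $\nu$ is a numbering of $\mathcal A_s$, then*
$$\mathbb E\,\Phi_t\big(r_{a+1},\nu,(1-\varepsilon)\kappa\big)\le\beta\,\mathbb E\,\Phi_s(r_a,\nu,\kappa)+C.$$
*Also, $\mathbb E\,\Phi_0(r_0,\nu_0,\kappa)\le C$.*

The pairing step below follows a classical approach to density decay for coalescing random walks [16].

*Proof.* Write $r=r_a$, $\ell=\ell_a$ and $\Phi=\Phi_s(r,\nu,\kappa)$. We may assume that $\Phi$ is finite. Condition on $\mathcal F_s$, fix $i<j$ in $\mathcal A_s$, and put
$$P=\mathcal A_s\cap(i,j),\qquad B=\Phi+\kappa\log\nu(j).$$
By (10), any interval of length $y$ contains at most $B+ry$ of the points $x_l(s)$, $l\in P$.

Condition further on all service times of updates outside $P$. This fixes the interval $I$ with endpoints $x_i(t)$ and $x_j(t)$. Let $Z$ count the updates $l\in P\cap\mathcal A_t$ with $x_l(t)\in I$. Write $Z=Z'+Z''$, where $Z'$ counts those with no long service time in the stage.

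*Updates with no long service time.* These satisfy $x_l(t)=x_l(s)+c(t)+\xi_l(t)$. Call $l\in P$ *near* if $x_l(s)+c(t)$ is within $10\ell$ of $I$. There are at most $B+r|I|+20\alpha$ near updates. Cover their positions by at most $|I|/\ell+21$ half-open cells of length $\ell$. Pair the updates within each cell, leaving at most one per cell unpaired.

For a pair $l<l'$, put $D=\xi_l(t)-\xi_{l'}(t)$. If $D\ge\ell$, the two cannot both be counted in $Z'$, because they would depart out of order. The variable $D$ is a sum of independent symmetric terms bounded by $\ell$, and its variance $v$ is at least $2\ell^2$. Hence
$$\mathbb ED^4\le3v^2+\ell^2v\le\tfrac72v^2.$$
The Paley–Zygmund inequality gives $\mathbb P(D^2\ge v/2)\ge1/14$, so $\mathbb P(D\ge\ell)\ge1/28$. The contribution of the pair is at most $2-\mathbf 1\{D\ge\ell\}$, whose exponential has mean at most $e^{2-1/56}$.

An update for which $x_l(s)+c(t)$ is at distance $y_l>10\ell$ from $I$ can be counted in $Z'$ only if $\eta_l\ge y_l$. On each side of $I$,
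$$\sum_le^{-y_l/\ell}\le e^{-10}\int_0^\infty(B+rz)e^{-z/\ell}\,\frac{dz}{\ell}=e^{-10}(B+\alpha).$$
All these bounding variables are independent. Using (9) and $e-1<2$, we obtain
$$\begin{aligned}\log\mathbb Ee^{Z'}&\le\tfrac{111}{112}(B+r|I|+20\alpha)+|I|/\ell+21+8e^{-8}(B+\alpha)\\&\le\beta(B+r|I|)+|I|/\ell+C.\end{aligned} \tag{11}$$

*Updates with a long service time.* Mark an update of $P$ when it first completes a long service in the stage. With $I$ fixed, define
$$g_k(x)=\mathbb P(x+S_{k+1}+\dots+S_t\in I),\qquad\Pi_k=\prod_{l\text{ marked by node }k}\big(1+(e-1)g_k(x_l(k))\big).$$
A marked update stays in the product even if it is later lost. Thus $\Pi_s=1$ and $e^{Z''}\le\Pi_t$.

Reveal the service times one node at a time. At node $k$, the factor of each previously marked update has conditional mean equal to its previous value. A new update can be marked only if it belongs to $\mathcal A_{k-1}$ and is followed by a gap greater than $\ell$. These candidates are known before node $k$ is revealed, and their positions are more than $\ell$ apart. Hence, for every $z$,
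$$\sum_{\text{candidates }l}g_k\big(x_l(k-1)+z\big)\le1+|I|/\ell.$$
Each candidate contributes a factor of at most $1+(e-1)\mathbf 1\{S_{l,k}>\ell\}g_k(x_l(k))$. The service times at node $k$ are i.i.d., so the conditional mean of $\Pi_k$ is at most
$$\Pi_{k-1}\exp\{2\,\mathbb P(S_k>\ell)(1+|I|/\ell)\}.$$
By (9),
$$\log\mathbb Ee^{Z''}\le10(1+|I|/\ell). \tag{12}$$

*Summation over $i,j$.* Put $Q_{ij}=Z-\beta B-r_{a+1}|I|$. By (8), (11), (12) and Cauchy–Schwarz, $\mathbb E[e^{Q_{ij}/2}\mid\mathcal F_s]\le C$. Define
$$\Xi=2\log\Big(1+\sum_{i<j\text{ in }\mathcal A_s}\nu(j)^{-3}e^{Q_{ij}/2}\Big).$$
For each $j$ there are fewer than $\nu(j)$ choices of $i$, so $\mathbb E\Xi\le C$. Also $Q_{ij}\le\Xi+6\log\nu(j)$. For $i<j$ in $\mathcal A_t$, preservation of order now gives
$$|\mathcal A_t\cap[i,j]|=Z+2\le r_{a+1}|I|+(\beta\kappa+6)\log\nu(j)+\beta\Phi+\Xi+2.$$
The case $i=j$ of (10) is immediate. This proves the first claim.

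For the second claim, use the same summation with $Q_{ij}=j-i-2(U_j-U_i)$, for which $\mathbb Ee^{Q_{ij}/2}=(\sqrt e/2)^{j-i}\le1$. ∎

### C. Survival

Let $a_*\ge1$ be the first integer with $\ell_{a_*}\ge3200\alpha^2b$. It depends only on $b$. The *initial segment* is the union of the stages $a<a_*$.

For a segment of nodes $(s,t]$ and $u\ge1$, let $d(u)$ be the least $d\ge1$ such that the update of rank $u+d-1$ in $\mathcal A_s$ belongs to $\mathcal A_t$.

**Lemma 3.** *For the initial segment, $\mathbb Ed(u)\le C$. For a stage $a\ge a_*$ with nodes $(s,t]$, complete or not,*
$$\mathbb E[d(u)\mid\mathcal F_s]\le C(1+\Phi+\log u),\qquad\Phi=\Phi_s(r_a,\nu_s,\kappa).$$

*Proof.* Index the updates of $\mathcal A_s$ by rank. We search for a survivor by a sequence of trials. A trial at $i$ checks the updates $i+q$, $q=0,1,\dots$, and stops at the first failed check. The next trial uses only updates beyond the one that failed. We will choose checks with three properties, the last two conditionally on the previous trials.

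1. If no check fails, then $i$ survives the segment.
2. This happens with probability at least $1/C$.
3. The trial stops at check $q$ with probability at most $Ce^{-q/C}$.

Let $M$ be the number of trials up to the first success, and let $F$ be the total number of updates checked in failed trials. Properties 2 and 3 imply
$$\mathbb EM^2\le C,\qquad\mathbb EF\le C. \tag{13}$$

*The initial segment.* Define $c$, $\xi_j$ and $\eta_j$ over the whole segment, truncating each service time at the scale of its own stage. By (9), $\mathbb P(\eta_j\ge y)\le Ce^{-y/C}$. Each service time is long with probability at most $1/2$, and $1-x\ge4^{-x}$ on $[0,1/2]$. An update therefore has no long service time with probability at least $4^{-5a_*}$. Choose $R=R(b)$ so that $\mathbb P(\eta_j>R)$ is at most half this number.

Check 0 requires that $i$ have no long service time and that $\eta_i\le R$. Check $q\ge1$ requires
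$$U_{i+q}-U_i>R+b+\eta_{i+q}.$$
If all checks pass, then $x_i(k)<x_{i+q}(k-1)$ for every $q\ge1$ and every node $k$ of the segment. This gives property 1.

Check $q\ge1$ fails with probability at most $C\,\mathbb Ee^{-(U_{i+q}-U_i)/C}$. This decays geometrically in $q$, giving property 3. Conditional on $U_{i+1}-U_i>R'$, these bounds are multiplied by $e^{-R'/C}$. For a sufficiently large $R'=R'(b)$, they then sum to at most $1/2$. Check 0 is independent of the others, so property 2 follows.

Start at $u$, and after a failure at update $j$ start again at $j+1$. The new trial uses unexamined gaps and service times. Thus $d(u)\le F+1$, and (13) applies.

*A later stage.* Condition on $\mathcal F_s$ and assume $\Phi<\infty$. Write $r=r_a$, $\ell=\ell_a$, $y_i=x_i(s)$ and $h=1/(20r)$. The choice of $a_*$ ensures
$$b\le h,\qquad3h<\ell,\qquad b\ell\le h^2/8.$$

Call $i$ *spaced* if $y_{i+q}-y_i\ge10hq$ for all $q\ge1$. Given $v$, let $i$ minimize $y_i-i/(2r)$ over $i\ge v$. A minimizer exists by (10), and it is spaced. It also satisfies $y_i-y_v\le(i-v)/(2r)$, so (10) gives
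$$i-v\le2\kappa\log i+2\Phi. \tag{14}$$

Each node has truncated variance at most $h^2/8$. We can therefore split the stage into $p\le C$ consecutive pieces, each of truncated variance at most $h^2/4$. By Kolmogorov's inequality, the centered truncated partial sums within a piece stay in $[-h,h]$ with probability at least $3/4$.

Divide $[-h,h]$ into $2p$ equal intervals. For each piece, choose one of them so that, with probability at least $3/(8p)$, the partial sums stay in $[-h,h]$ and end in the chosen interval. Call an update *regular* if this happens in every piece. An update is regular with probability at least $(3/(8p))^p\ge1/C$.

A regular update has truncated service times at most $b+2h\le3h<\ell$, so none is long. It also has $\eta_j\le ph$. Any two regular updates satisfy $|\xi_j(k)-\xi_{j'}(k)|\le3h$ throughout the stage: completed pieces contribute at most $h$, and the current piece at most $2h$.

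By (9), $\mathbb P(\eta_j>5hq)\le2e^{2-q/(4\alpha)}$. Choose an integer $R$ with $p\le R\le C$ such that these bounds sum to at most $1/2$ over $q>R$. At a spaced update $i$, check $q\le R$ requires that $i+q$ be regular. Check $q>R$ requires $\eta_{i+q}\le5hq$. Properties 2 and 3 follow by independence. If every check passes, then at each node $k$ of the stage,
$$x_{i+q}(k-1)-x_i(k)\ge\begin{cases}10hq-6h,&1\le q\le R,\\5hq-b-ph,&q>R.\end{cases}$$
Both expressions are positive, which gives property 1.

Begin each trial at the spaced update supplied by (14). Take $v=u$ initially, and $v=j+1$ after a failure at $j$. Suppose the successful trial begins at $u+D$. Since $\log(u+D)\le\log u+\sqrt D$,
$$D\le F+2M\big(\kappa\log u+\kappa\sqrt D+\Phi\big).$$
Now use $2\kappa M\sqrt D\le D/2+2\kappa^2M^2$, the bounds (13), and $d(u)\le D+1$. ∎

### D. Proof of Theorem 2

Lemma 2 uses the numbering from the start of a stage. We first convert it to ranks at the end. For a segment $(s,t]$, put
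$$H=\sum_{u\ge1}d(u)u^{-1-\varepsilon}\ge1.$$
Suppose $j\in\mathcal A_t$ has old rank $v=\nu_s(j)$ and new rank $w=\nu_t(j)$. The survivors divide $\{1,\dots,v\}$ into $w$ blocks, each ending at a survivor. If the block lengths are $g_1,\dots,g_w$, then
$$v^{1+\varepsilon}H\ge\sum_{u\le v}d(u)=\sum_{i=1}^w\frac{g_i(g_i+1)}2\ge\frac{v^2}{2w}.$$
Hence $(1-\varepsilon)\log v\le\log w+\log(2H)$, and so
$$\Phi_t(r,\nu_t,\kappa)\le\Phi_t\big(r,\nu_s,(1-\varepsilon)\kappa\big)+\kappa\log(2H). \tag{15}$$

For each stage $a\ge a_*$, let $\varphi_a=\mathbb E\,\Phi_{s_a}(r_a,\nu_{s_a},\kappa)$. If such stages exist, apply Lemma 2 successively to the $a_*$ initial stages, keeping the numbering $\nu_0$. This iteration is valid because the defect is nonincreasing in its last argument. Then apply (15) to the whole initial segment, for which Lemma 3 gives $\mathbb EH\le C$. We obtain $\varphi_{a_*}\le C$.

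For a later stage, Lemma 3 gives $\mathbb EH\le C(1+\varphi_a)$. If another stage follows it, Lemma 2, (15) and Jensen's inequality yield
$$\varphi_{a+1}\le\beta\varphi_a+\kappa\log(1+\varphi_a)+C\le(1-\varepsilon)\varphi_a+C.$$
Thus $\varphi_a\le C$ for all stages $a\ge a_*$.

The updates counted by $N_{s+1},\dots,N_t$ are distinct members of $\mathcal A_s$. All of them precede the first member of $\mathcal A_t$, so there are fewer than $d(1)$ of them. Lemma 3 therefore gives
$$\sum_{k=s+1}^t\mathbb EN_k\le C \tag{16}$$
for the initial segment and for each later stage. Summing proves (5), which is unchanged by the rescaling of time.

Return to the original time units. Let $\sigma_1^{(k)}$ be the service time of the first arrival at node $k$. It is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as $S_k$. Hence $T^\circ=U_1+\sum_k\sigma_1^{(k)}$ has the required law.

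In (2), the event $\{N_k\ge i-1\}$ is independent of $\sigma_i$. Therefore
$$\mathbb E\big(W_k-\sigma_1^{(k)}\big)^+\le\mathbb E\sum_{i=2}^{N_k+1}\sigma_i=m_k\mathbb EN_k. \tag{17}$$
Since $W_k=\sigma_1^{(k)}$ when $N_k=0$, we also have
$$\big(\sigma_1^{(k)}-W_k\big)^+\le\big(\sigma_1^{(k)}-y\big)^++yN_k.$$
Summing over $k$ and using (5) proves (7). Then (6) follows from $\mathbb ET^\circ=\Delta^\circ$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(a) If all servers are NBUE, then $0\le\Delta-\Delta^\circ\le mL$. Reordering them changes the average age by at most $mL$.*

*(b) If the service times have finite $p$th moments for some $p>1$, then*
$$\Delta^\circ-\Delta\le2L^{1-1/p}\Big(\sum_k\mathbb ES_k^p\Big)^{1/p}.$$

*Proof.* Part (a) combines Theorems 1 and 2. For (b), use $\mathbb E(S_k-y)^+\le y^{1-p}\mathbb ES_k^p$ in (6), with $y^p=\sum_k\mathbb ES_k^p/L$. ∎

## VI. Extremal Examples

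**Theorem 3.** *Let $\lambda=1$. In each statement below, the constants are positive and independent of $n$, and $n$ is sufficiently large.*

*(a) If all $n$ service times are uniform on $[2,3]$, then $\Delta-\Delta^\circ\ge c\log n$.*

*(b) Take $n$ such servers and $n$ exponential servers of mean $5/2$. Placing the uniform servers first gives $\Delta-\Delta^\circ\ge c\log n$. Placing them last gives $\Delta-\Delta^\circ\le C$.*

*(c) For each $p>1$ there is a line of $n$ identical servers, with a distribution depending on $n$ and satisfying $\mathbb ES_k^p=1$, for which $\Delta^\circ-\Delta\ge c_pn^{1/p}(\log n)^{1-1/p}$.*

*Proof.* (a) At every node $k\ge2$, the arrival gaps are at least 2. A preempted update thus has at most one unit of service left. By (2) and the equality in (17),
$$\mathbb EW_k-\tfrac52\ge\tfrac32\,\mathbb EN_k\qquad(k\ge2).$$
Theorem 1 gives $\mathbb EW_1\ge5/2$. It suffices to show that $\sum_{i=k+1}^{2k}\mathbb EN_i\ge c$ for all large $k$, and then to sum over powers of two.

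By (7) with $y=3$, we have $\mathbb E|T_k-5k/2|\le C\sqrt k$. Put $u=K\sqrt k$. Let $T_i'$ be the first departure time from node $i$ of an update generated after time $u$, so that $T_i'-u$ is distributed as $T_i$. For a large fixed $K$, the event
$$G=\Big\{\max\big(|T_k-\tfrac52k|,\ |T_k'-u-\tfrac52k|,\ |T_{2k}'-u-5k|\big)<u/2\Big\}$$
has probability at least $1/2$. On $G$ we have $T_k<T_k'$, so the first update $J$ of $\mathcal A_k$ was generated before time $u$.

The event $G$ is determined by $\mathcal F_k$ and the service times of updates generated after $u$. Given $G$, the service times of $J$ at nodes $k+1,\dots,2k$ are therefore still independent and uniform. By the central limit theorem, their sum exceeds $5k/2+2u$ with probability bounded away from zero.

In that case $x_J(2k)>5k+3u/2>T_{2k}'$, so $J$ cannot belong to $\mathcal A_{2k}$. It is preempted at a node $i\in(k,2k]$ where it is the first arrival, and hence $N_i\ge1$.

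(b) Exponential nodes add exactly their means, so the first claim follows from (a).

For the opposite order, let $a$ be the stage containing node $n$. Each exponential node has truncated variance bounded below by a positive constant. Hence
$$cn\le\tfrac54\sum_{a'\le a}\ell_{a'}^2\le C\ell_a^2.$$
The uniform nodes have total variance $n/12$, so they meet only a bounded number of stages. By (16) and (17), they add at most a constant beyond the sum of their means.

(c) Put $K=(\log n)/(4p)$. Let $S_k=(n/K)^{1/p}$ with probability $K/n$, and $S_k=0$ otherwise. Then $\mathbb ES_k^p=1$, $m_k\le1$, and $\sum_km_k=n^{1/p}K^{1-1/p}$.

Updates whose service times are all zero are delivered immediately. They form a Poisson process of rate $(1-K/n)^n\ge e^{-2K}$. Hence $\Delta=\mathbb ET_n\le n^{1/(2p)}$, which is of smaller order than $\sum_km_k$. ∎

Thus the upper bound in (6) and both parts of Corollary 1 have the best possible order in $n$. Dependence on the load is also necessary, since one deterministic server of mean $m$ has $\Delta=e^{\lambda m}/\lambda$.

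## VII. Conclusions

For Poisson arrivals and bounded load, the additive age formula is an upper bound for every line of preemptive servers with finite mean service times, up to $O(\log n)$ times the largest mean. For NBUE servers it is also a lower bound. The reason is that the first passage through the line involves only $O(\log n)$ preemptions on average, whatever the service distributions and their order.

The constant $C(\rho)$ produced by the proof is very large, and its best value remains open. On short lines, the explicit bounds of Theorem 1 are more useful.

## References

[1] R. D. Yates, "Age of information in a network of preemptive servers," *IEEE INFOCOM Workshops*, 2018. arXiv:1803.07993.

[2] S. Kaul, R. Yates and M. Gruteser, "Status updates through queues," *CISS*, 2012.

[3] E. Najm, R. Yates and E. Soljanin, "Status updates through M/G/1/1 queues with HARQ," *IEEE ISIT*, 2017.

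[4] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," arXiv:1905.13743.

[5] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216.

[6] A. M. Bedewy, Y. Sun and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, 2019.

[7] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] R. Nasser, I. Issa and I. Abou-Faycal, "Age distribution in arbitrary preemptive memoryless networks," arXiv:2202.01297.

[9] A. Sinha, S. Singhvi, P. D. Mankar and H. S. Dhillon, "Peak age of information under tandem of queues," arXiv:2405.02705.

[10] P. Kaswan and S. Ulukus, "Age of information with non-Poisson updates in cache-updating networks," arXiv:2301.13830.

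[11] P. Zou, O. Ozel and S. Subramaniam, "Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing," arXiv:1912.02692.

[12] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," preprint, 2024.

[13] A. Dadlani, M. S. Kumar, O. Ardakanian and I. Nikolaidis, "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341.

[14] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, 1956.

[15] A. Pal and S. Reuveni, "First passage under restart," *Phys. Rev. Lett.*, vol. 118, 2017.

[16] M. Bramson and D. Griffeath, "Asymptotics for interacting particle systems on $\mathbb Z^d$," *Z. Wahrsch. Verw. Gebiete*, vol. 53, 1980.
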